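\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{observation}{Observation}

\title{The Pass Complexity of Simulating Central Differential Privacy\\ in the Pan-Private Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pan-private algorithms that read their input once need exponentially more samples than a trusted curator for selection and for parity learning. We show that a second pass over the data removes these gaps. Every statistical task with $\ell$-bit answers that a curator solves privately from $n$ samples has a two-pass $\eps$-pan-private algorithm that uses $O(n^2\ell/\eps^2)$ samples. With $O(\ell/\eps^2)$ passes no extra samples are needed: every $\eps$-differentially private mechanism can be simulated, on every input, with $2\eps$-pan-privacy. We complement this with a lower bound, which shows that $\Theta(1/\eps^2)$ passes are necessary and sufficient for simulating all one-bit mechanisms.
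\end{abstract}

\section{Introduction}

A pan-private algorithm~\cite{DNPRY10} scans a dataset record by record. It must remain differentially private against an intruder who sees its memory at one moment and also sees its output. The model describes an analyst who may be trusted to look at records but not to store them.

This requirement is known to be expensive. Counting distinct elements from a domain of size $k$ incurs error $\Omega(\sqrt k)$~\cite{MMNW11,BCJM21}, and uniformity testing with pure privacy takes $\Omega(k^{2/3})$ samples~\cite{AJM20}. Cheu and Ullman~\cite{CU21} proved exponential separations from the central model for selection and for agnostic parity learning, and concluded that pan-privacy has no analogue of the exponential mechanism. Nissim and Yan~\cite{NY22} showed that parity learning stays hard in the realizable case. None of these bounds restricts running time or memory.

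All of them, however, assume that each record is read once. Their proofs need this assumption. For instance, the hybrid argument of~\cite{CU21} uses the fact that the memory is independent of the record about to be read. An analyst with read-only access to a database, or one who can poll the same users again, is free to make several passes. Is the cost of pan-privacy due to the exposed memory, or to the single pass? Multi-pass versions of one-pass lower bounds are a standard goal in streaming, but we know of no result that answers this question for pan-privacy, even for two passes. The obvious use of extra passes is to hide one non-private pass at a random position among $O(1/\delta)$ idle ones. This gives nothing for pure privacy, and takes superpolynomially many passes when $\delta$ is negligible.

\paragraph{Our results.} We show that the exponential separations are a feature of the single pass. In the informal statements the failure probability and the simulation error are small constants.

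\medskip
\noindent{\bf Theorem~\ref{thm:two}} (informal). {\em If a statistical task with $\ell$-bit answers can be solved from $n_0$ samples in the central model, then a two-pass $\eps$-pan-private algorithm solves it from $O(n_0^2\ell/\eps^2)$ samples.}
\medskip

For constant $\eps$, the second pass thus takes distribution-free parity learning from $\Omega(2^{d/2})$ samples to $O(d^3)$, and selection among $d$ attributes from $\Omega(\sqrt d)$ samples to $O(\log^3 d)$. More passes remove the polynomial overhead, and they handle worst-case inputs as well.

\medskip
\noindent{\bf Theorems~\ref{thm:many} and~\ref{thm:lower}} (informal). {\em Every $\eps$-differentially private mechanism with $\ell$-bit outputs can be simulated on the same dataset by a $2\eps$-pan-private algorithm making $O(\ell/\eps^2)$ passes. There is a one-bit mechanism for which every $O(\eps)$-pan-private simulation makes $\Omega(1/\eps^2)$ passes.}
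\medskip

Our construction resembles a device from the lower bound of Nissim and Yan. Their reduction makes the memory private from the outset by filling it with dummy data, and it \emph{guesses} the label of the dummy data, accepting that the guess is often wrong. Our dummy is an entire random dataset, its label is given by a random function, and the guess is correct with probability slightly above $1/2$. In two passes we multiply the label of the dummy by an arbitrary predicate of the real data, while the memory stays nearly uniform. Comparing the new label with the guess then gives a weak signal about the predicate.

The general simulations use exponential time and memory. For parity learning under the uniform distribution we also give a polynomial-time algorithm, which makes $d+1$ passes (Theorem~\ref{thm:efficient}). Our lower bound is for pure privacy, and we do not know whether the number of passes must grow with $\ell$.

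\paragraph{Other related work.} Like the lower bounds above, our results concern a single intrusion. For one pass, Amin, Joseph, and Mao~\cite{AJM20} showed that resisting several intrusions is equivalent to sequentially interactive local privacy. For any number of passes, an intruder who sees the memory whenever the scan reaches the middle or the end of the data sees the transcript of a two-party protocol, to which the bounds of McGregor et al.~\cite{MMPRTV10} apply. In the shuffle model, general simulations of the central model are known with two rounds and an honest majority~\cite{BHNS20}, and with one round when robustness is not required~\cite{BEGI25}. These protocols do not give pan-private algorithms, because the reduction of~\cite{BCJM21,CU21} needs a protocol that is both one-round and robust.

We borrow several techniques. Computing reversibly on top of a random memory is the idea of catalytic computation~\cite{BCKLS14}. Algorithm~\ref{alg:probe} is closest to Potechin's branching programs for arbitrary functions~\cite{Pot17} and to the three-message catalytic protocols of Pyne, Sheffield, and Wang~\cite{PSW25}. The interpolation in Section~\ref{sec:efficient} follows~\cite{BF90,CM24}. Making independent samples agree on one answer by correlated sampling is due to Ghazi, Kumar, and Manurangsi~\cite{GKM21}. Bun et al.~\cite{BGH23} showed that this is possible for every private algorithm at a roughly quadratic cost, and Proposition~\ref{prop:stable} is a version of their result. Generating a sample through a sequence of noisy observations of it, as in Algorithm~\ref{alg:simulate}, is a form of stochastic localization~\cite{EM22}.

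\section{Preliminaries}

\subsection{Differential privacy and multi-pass pan-privacy}

The data domain $X$ is finite. Datasets $x,x'\in X^n$ are \emph{neighbors} if they differ in one record. We write $a\in e^{\pm c}\cdot b$ for $e^{-c}b\le a\le e^cb$.

\begin{definition}[differential privacy~\cite{DMNS06}]
A mechanism $M$ on $X^n$ is $(\eps,\delta)$-differentially private if $\Pr[M(x)\in T]\le e^\eps\Pr[M(x')\in T]+\delta$ for all neighbors $x,x'$ and all events $T$.
\end{definition}

A \emph{$p$-pass algorithm} draws an initial state and then scans $x_1,\ldots,x_n$ in this order $p$ times. It follows a fixed schedule of steps. Each step replaces the state by a randomized function either of the state and the current record, or of the state alone. Coins are fresh, and are remembered only if they are written into the state. The output is a randomized function of the last state.

\begin{definition}[pan-privacy~\cite{DNPRY10,AJM20}, with $p$ passes]
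Let $S_t(x)$ be the state of a $p$-pass algorithm $A$ after $t$ steps on input $x$. Then $A$ is $(\eps,\delta)$-pan-private if, for every $t$, the mechanism $x\mapsto(S_t(x),A(x))$ is $(\eps,\delta)$-differentially private.
\end{definition}

Note that moving to a neighboring dataset changes the record in all $p$ passes. For $p=1$ this is the usual definition. We omit $\delta$ when it is zero.

\subsection{Hard tasks for one pass}

In a \emph{statistical task} the records are drawn i.i.d.\ from an unknown distribution $P$, and $P$ determines which answers are acceptable. In \emph{selection}, $X=\{0,1\}^d$, and a coordinate is acceptable if its mean is within $\alpha$ of the largest mean. In \emph{parity learning}, a record is a pair $(u,\langle v,(u,1)\rangle)$, where $u\in\mathbb F_2^d$ and $v\in\mathbb F_2^{d+1}$ is unknown. A hypothesis is acceptable if it mislabels a fresh record with probability at most $\alpha$.

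Take $\alpha$ and the failure probability to be small constants. The exponential mechanism is $1$-differentially private and solves selection from $O(\log d)$ samples~\cite{MT07}. It also learns any finite class $C$, properly and agnostically, from $O(\log|C|)$ samples~\cite{KLNRS11}. We quote the next theorem for comparison only.

\begin{theorem}[\cite{CU21,NY22}, restated]\label{thm:one}
For constant $\eps$, a one-pass $\eps$-pan-private algorithm needs $\Omega(\sqrt d)$ samples for selection. It needs $\Omega(2^{d/2})$ samples to learn parities, even when $u$ is uniform.
\end{theorem}

\subsection{Probabilistic tools}

\begin{fact}[Hoeffding's inequality]
A sum of $L$ independent $\pm1$ variables deviates from its mean by $a$ or more with probability at most $2e^{-a^2/(2L)}$.
\end{fact}

\begin{fact}[Efron--Stein inequality]\label{fact:es}
Let $S,T\sim P^m$ be independent, and let $S^{(i)}$ be $S$ with $S_i$ replaced by $T_i$. For every real function $g$, $\E(g(S)-g(T))^2\le\sum_i\E(g(S)-g(S^{(i)}))^2$.
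\end{fact}

\begin{fact}[correlated sampling, e.g.~\cite{Hol07}]\label{fact:cs}
For every finite set $Y$ there are a random seed $\rho$ and a deterministic map $\mathrm{CS}$ such that, for all distributions $\mu,\mu'$ on $Y$, we have $\mathrm{CS}(\mu,\rho)\sim\mu$ and $\Pr_\rho[\mathrm{CS}(\mu,\rho)\ne\mathrm{CS}(\mu',\rho)]\le2d_{TV}(\mu,\mu')$.
\end{fact}

\section{Simulating the central model with several passes}

\subsection{From a guessed label to a two-pass probe}

Identify $X$ with a cyclic group, so that datasets can be added coordinatewise. Fix $0<\theta\le1/2$. Algorithm~\ref{alg:probe} produces one bit that is weakly correlated with an arbitrary function of the whole dataset.

\begin{algorithm}[ht]
\caption{Probe$(f)$, a two-pass probe of a function $f:X^n\to[-1,1]$\label{alg:probe}}
\KwIn{A dataset $x\in X^n$.}
Draw a uniform dummy dataset $w\in X^n$ and a uniform labeling $B:X^n\to\{\pm1\}$. Draw a guess $\hat b\in\{\pm1\}$ that equals $B(w)$ with probability $(1+\theta)/2$. The state is $(w,B,\hat b)$.

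First pass: on reading $x_i$, set $w_i\leftarrow w_i+x_i$.

Draw $\tau$ uniformly from $[-1,1]$. Let $F(z)=1$ if $f(z)\ge\tau$, and $F(z)=-1$ otherwise. For all $z\in X^n$, set $B(z)\leftarrow B(z)\cdot F(w-z)$.\label{step:relabel}

Second pass: on reading $x_i$, set $w_i\leftarrow w_i-x_i$.

Replace the whole state by the bit $Z=\hat b\cdot B(w)$.
\end{algorithm}

Call a distribution on a finite set $\Omega$ \emph{$\theta$-flat} if every point has probability between $(1-\theta)/|\Omega|$ and $(1+\theta)/|\Omega|$.

\begin{proposition}\label{prop:probe}
For every $x$, every state of Probe$(f)$, including the final state $Z$, is $\theta$-flat. Moreover $\E Z=\theta f(x)$.
\end{proposition}

\begin{proof}
Let $\Omega$ be the set of all triples $(w,B,\hat b)$. Initially a triple has probability $(1+\theta\hat bB(w))/|\Omega|$, so the initial state is $\theta$-flat. For fixed $x$ and $\tau$, every step but the last applies a permutation of $\Omega$. Permutations preserve flatness, and so does averaging over $\tau$.

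Let $r$ and $B_0$ be the initial values of $w$ and $B$. In Step~\ref{step:relabel} we have $w=r+x$, so the label of $r$ is multiplied by $F(x)$. The second pass restores $w=r$. Hence $Z=\hat bB_0(r)\cdot F(x)$. The factors $\hat bB_0(r)$ and $F(x)$ are independent, with means $\theta$ and $f(x)$. Thus $\E Z=\theta f(x)$, which also shows that $Z$ is $\theta$-flat.
\end{proof}

The bit $Z$ cannot be published as it is, since given a state from the second pass it is a deterministic function of the data. We therefore collect many such bits and publish something that depends only weakly on each of them.

For $a,y\in\{0,1\}^\ell$ let $\chi_a(y)=(-1)^{\langle a,y\rangle}$. Given examples $(a_j,Z_j)_{j\le L}$, the procedure Decode outputs $y\in\{0,1\}^\ell$ with probability proportional to
$$e^{\theta q(y)},\qquad\text{where } q(y)=\sum_jZ_j\chi_{a_j}(y).$$
This is the exponential mechanism for agnostic parity learning. Put $L(\beta)=\lceil128(\ell+\ln(4/\beta))/\theta^2\rceil$.

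\begin{proposition}\label{prop:decode}
\begin{enumerate}
\item Deleting one example changes each output probability of Decode by a factor in $e^{\pm2\theta}$.
\item Let $\pi$ be a distribution on $\{0,1\}^\ell$ with $\pi(y^*)\ge3/4$. Suppose that Decode receives $L=L(\beta)$ i.i.d.\ examples in which $a$ is uniform and $\E[Z\mid a]=\theta\E_{y\sim\pi}\chi_a(y)$. Then it outputs $y^*$ with probability at least $1-\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
A deletion changes each weight, and hence the sum of the weights, by a factor in $e^{\pm\theta}$. This proves the first item.

For the second, orthogonality of parities gives $\E q(y)=\theta L\pi(y)$. By Hoeffding's inequality, all scores are within $\theta L/8$ of their means except with probability $2^{\ell+1}e^{-\theta^2L/128}\le\beta/2$. In that case $q(y^*)-q(y)\ge\theta L/4$ for all $y\ne y^*$, so Decode errs with probability at most $2^\ell e^{-\theta^2L/4}\le\beta/2$.
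\end{proof}

\subsection{From probes to two-pass algorithms for statistical tasks}

Let $M:X^{n_0}\to\{0,1\}^\ell$ be $(1,\delta)$-differentially private. Let $0<\beta\le1/2$ and assume $\delta\le\beta^2/(2^{12}n_0)$. We will run many probes side by side on disjoint batches of records. For this to be useful, different batches must agree on the answer that is being probed.

Let $k=\lceil2^{14}n_0/\beta^2\rceil$. A \emph{batch} $S$ is an $n_0\times k$ array of records. Let $\mu_S$ be the distribution obtained by choosing one uniform record from each row of $S$ and running $M$ on the chosen records.

\begin{proposition}[following~\cite{BGH23}]\label{prop:stable}
If $S,T$ are independent batches of i.i.d.\ records from $P$, then $\E d_{TV}(\mu_S,\mu_T)\le\beta/16$.
\end{proposition}

\begin{proof}
Let $H(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$, so that $d_{TV}\le H$. Let $S,S'$ differ in one record. Write $\mu_S=(1-1/k)\nu+\lambda/k$, where $\lambda$ and $\nu$ are the output distributions given that this record is, respectively is not, chosen. Note that $\nu$ is the same for $S$ and $S'$.

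Coupling the choices in the other rows shows that $\lambda(E)\le e\cdot\nu(E)+\delta$ for all events $E$. Hence $\tilde\lambda=\min(\lambda,e\nu)$ satisfies $\|\lambda-\tilde\lambda\|_1\le\delta$, and $|\tilde\lambda-\nu|\le2\nu$ pointwise. Put $\tilde\mu=(1-1/k)\nu+\tilde\lambda/k$. Then $|\sqrt{\tilde\mu}-\sqrt\nu|\le2\sqrt\nu/k$ pointwise, and $H(\mu_S,\tilde\mu)^2\le\|\mu_S-\tilde\mu\|_1\le\delta/k$. Thus $H(\mu_S,\nu)\le2/k+\sqrt{\delta/k}$. The same holds for $S'$, so $H(\mu_S,\mu_{S'})^2\le32/k^2+8\delta/k$.

Now apply Fact~\ref{fact:es} to $g(S)=\sqrt{\mu_S(y)}$ and sum over $y$:
$$\E H(\mu_S,\mu_T)^2\le n_0k\left(\frac{32}{k^2}+\frac{8\delta}{k}\right)\le\frac{\beta^2}{256}.$$
The claim follows by Jensen's inequality.
\end{proof}

\begin{algorithm}[ht]
\caption{TwoPass, a pan-private algorithm for the task solved by $M$\label{alg:two}}
\KwIn{Batches $S_1,\ldots,S_L$, where $\theta=\eps/7$ and $L=L(\beta/2)$.}
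Draw and store a seed $\rho$ and uniform $a_1,\ldots,a_L\in\{0,1\}^\ell$.

Let $f_j(S)=\chi_{a_j}(\mathrm{CS}(\mu_S,\rho))$.

Within the same two passes and with independent coins, run Probe$(f_j)$ on $S_j$ for every $j$. Let $Z_j$ be the result.

\Return{Decode$((a_j,Z_j)_{j\le L})$}
\end{algorithm}

\begin{proposition}[privacy]\label{prop:twopriv}
For $0<\eps\le1$, Algorithm TwoPass is $\eps$-pan-private.
\end{proposition}

\begin{proof}
Fix $\rho$ and $a_1,\ldots,a_L$, which do not depend on the data. Fix a time of intrusion, and let the neighbors $x,x'$ differ in batch $j$. The states of the $L$ probes are independent, and only the $j$th has different distributions under $x$ and $x'$. By Proposition~\ref{prop:probe}, the probability of any joint state changes by a factor of at most $(1+\theta)/(1-\theta)\le e^{3\theta}$.

Given the joint state, the bits $(Z_i)_{i\ne j}$ have the same distribution under $x$ and $x'$. Under either input, by Proposition~\ref{prop:decode}, the conditional probability of an output is within $e^{\pm2\theta}$ of its value when example $j$ is deleted. It therefore changes by a factor of at most $e^{4\theta}$. The total factor is $e^{7\theta}=e^\eps$.
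\end{proof}

\begin{theorem}\label{thm:two}
Let $0<\eps\le1$ and $0<\beta\le1/2$. Let $M:X^{n_0}\to\{0,1\}^\ell$ be $(1,\delta)$-differentially private with $\delta\le\beta^2/(2^{12}n_0)$. There is a two-pass $\eps$-pan-private algorithm $A$ on
$$n=O\left(\frac{n_0^2\,(\ell+\log(1/\beta))}{\beta^2\eps^2}\right)$$
records such that, for every distribution $P$ and every set $E$ of outputs,
$$\Pr[A(P^n)\in E]\le\tfrac43\Pr[M(P^{n_0})\in E]+\beta.$$
\end{theorem}

\begin{proof}
Take $A$ to be TwoPass, which uses $n_0kL$ records and is private by Proposition~\ref{prop:twopriv}. For a fixed seed $\rho$, let $\pi_\rho$ be the distribution of $\mathrm{CS}(\mu_S,\rho)$ over a random batch $S$. By Fact~\ref{fact:cs} and Proposition~\ref{prop:stable},
$$\E_\rho\Big[1-\max_y\pi_\rho(y)\Big]\le\E_\rho\Big[1-\sum_y\pi_\rho(y)^2\Big]=\Pr[\mathrm{CS}(\mu_S,\rho)\ne\mathrm{CS}(\mu_T,\rho)]\le\beta/8.$$
By Markov's inequality, except with probability $\beta/2$ there is a $y_\rho$ with $\pi_\rho(y_\rho)\ge3/4$. For such a seed the examples satisfy the hypothesis of Proposition~\ref{prop:decode}, so the output is $y_\rho$ except with probability $\beta/2$. Finally, the probability that $y_\rho$ exists and lies in $E$ is at most $\frac43\E_\rho\pi_\rho(E)=\frac43\Pr[M(P^{n_0})\in E]$.
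\end{proof}

Let $E$ be the set of unacceptable answers and let $M$ be the exponential mechanism. For constant accuracy and confidence, two passes then suffice to learn any finite class $C$ agnostically from $O(\log^3|C|/\eps^2)$ samples. They suffice for parity learning from $O(d^3/\eps^2)$ samples, and for selection from $O(\log^3d/\eps^2)$ samples. By Theorem~\ref{thm:one}, the second pass is necessary.

\subsection{From probes to a simulation on the same dataset}

Now let $M:X^n\to\{0,1\}^\ell$ be $(\eps,\delta)$-differentially private. We would like to draw $y\sim M(x)$ once and probe many parities of $y$. We cannot do so by fixing the coins of $M$, because they would have to be stored, and an intruder who sees them breaks the privacy of $M$. Instead, Algorithm~\ref{alg:simulate} draws each noisy parity from its conditional distribution given the earlier ones.

\begin{algorithm}[ht]
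\caption{Simulate, a pan-private simulation of $M$ in $2L$ passes\label{alg:simulate}}
\KwIn{A dataset $x\in X^n$. The parameters are $\theta=\eta/14$ and $L=L(\beta)$.}
Draw and store uniform $a_1,\ldots,a_L\in\{0,1\}^\ell$.

\For{$j=1,\ldots,L$}{
For $z\in X^n$, let $\pi_z(y)$ be proportional to $\Pr[M(z)=y]\cdot\prod_{i<j}(1+\theta Z_i\chi_{a_i}(y))$.

Let $f_j(z)=\E_{y\sim\pi_z}\chi_{a_j}(y)$.

Run Probe$(f_j)$ on $x$, and store only its result $Z_j$.
}
\Return{Decode$((a_j,Z_j)_{j\le L})$}
\end{algorithm}

We compare the algorithm with the following \emph{ideal process}. Draw the $a_j$ uniformly and draw $y\sim M(x)$. Then draw independent bits $Z_j$ with means $\theta\chi_{a_j}(y)$, and apply Decode.

\begin{observation}\label{obs:ideal}
The examples and the output have the same joint distribution in Simulate as in the ideal process.
\end{observation}

\begin{proof}
Fix the $a_j$. In the ideal process, the posterior of $y$ given $Z_1,\ldots,Z_{j-1}$ is the distribution $\pi_x$ of iteration $j$. So the conditional mean of $Z_j$ is $\theta f_j(x)$. By Proposition~\ref{prop:probe}, the same holds in the algorithm.
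\end{proof}

\begin{proposition}[privacy]\label{prop:manypriv}
For $0<\eta\le1$, Algorithm Simulate is $(\eps+\eta,2\delta)$-pan-private.
\end{proposition}

\begin{proof}
Fix the $a_j$, and suppose that the intrusion occurs during or at the end of probe $j$. The intruder sees the history $h=(Z_1,\ldots,Z_{j-1})$, a state $s$ of the probe, and the output $\hat y$. Later iterations depend on $s$ only through $Z_j$, so
$$\Pr_x[h,s,\hat y]=\Pr_x[h]\cdot\Pr_x[s\mid h]\cdot\sum_{c=\pm1}\Pr_x[Z_j=c\mid h,s]\cdot\Pr_x[\hat y\mid h,Z_j=c].$$
Define a reference distribution $R_x$ on triples $(h,s,\hat y)$ as follows. Run the ideal process, but delete example $j$ before decoding, and draw $s$ uniformly and independently. This is a post-processing of $M(x)$, so $x\mapsto R_x$ is $(\eps,\delta)$-differentially private.

We compare the two distributions factor by factor. By Observation~\ref{obs:ideal}, $\Pr_x[h]=R_x[h]$. By flatness, $\Pr_x[s\mid h]\in e^{\pm2\theta}R_x[s]$. The probability $\Pr_x[\hat y\mid h,Z_j=c]$ can be computed in the ideal process. There, conditioning on $Z_j=c$ multiplies the posterior of $y$ by
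$$\frac{1+\theta c\chi_{a_j}(y)}{1+\theta cf_j(x)}\in e^{\pm3\theta}.$$
It does not affect the later examples given $y$. Handing example $j$ to Decode contributes a further factor in $e^{\pm2\theta}$. Thus $\Pr_x[\hat y\mid h,Z_j=c]\in e^{\pm5\theta}R_x[\hat y\mid h]$ for both values of $c$.

Altogether $\Pr_x[h,s,\hat y]\in e^{\pm7\theta}R_x[h,s,\hat y]$. For neighbors $x,x'$ and any event $T$ we obtain
$$\Pr_x[T]\le e^{7\theta}\big(e^\eps R_{x'}[T]+\delta\big)\le e^{\eps+14\theta}\Pr_{x'}[T]+2\delta.\qedhere$$
\end{proof}

\begin{theorem}\label{thm:many}
Let $M:X^n\to\{0,1\}^\ell$ be $(\eps,\delta)$-differentially private, let $0<\eta\le1$, and let $0<\beta\le1/2$. There is an $(\eps+\eta,2\delta)$-pan-private algorithm $A$ that makes $O((\ell+\log(1/\beta))/\eta^2)$ passes and satisfies $d_{TV}(A(x),M(x))\le\beta$ for every $x\in X^n$.
\end{theorem}

\begin{proof}
Take $A$ to be Simulate, which is private by Proposition~\ref{prop:manypriv}. In the ideal process, condition on $y$ and apply Proposition~\ref{prop:decode} to the point mass at $y$. The output equals $y$ with probability at least $1-\beta$. Since $y\sim M(x)$, Observation~\ref{obs:ideal} completes the proof.
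\end{proof}

For example, take $\eps$ constant. Distinct elements can be counted with constant error in $O(\log n)$ passes. Uniformity can be tested with the sample complexity of the central model in $O(1)$ passes. Selection can be solved with $O(\log d)$ samples and $O(\log d)$ passes.

\subsection{Learning parities in polynomial time}\label{sec:efficient}

The table $B$ is exponentially large. When the probed function is a determinant, a few more passes let us do without it.

\begin{theorem}\label{thm:efficient}
Let $0<\eps\le1$ and $0<\beta\le1/2$. There is an $\eps$-pan-private algorithm that identifies a parity from $O(d^2\log(d/\beta)/\eps^2)$ uniform examples with probability at least $1-\beta$. It makes $d+1$ passes and runs in polynomial time.
\end{theorem}

\begin{proof}
Let $D=d+1$ and $\theta=\eps/4$. A batch of $D$ examples gives a matrix $A\in\mathbb F_2^{D\times D}$ with rows $(u,1)$. Let $A_i$ be $A$ with column $i$ replaced by the labels. Each row of $A_i$ depends on one record.

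We first build a probe for $(-1)^{\det A_i}$. Take a field $\mathbb F$ of characteristic two and size $O(D)$ with distinct elements $t_0=0,t_1,\ldots,t_D$. Take an additive character $\psi:\mathbb F\to\{\pm1\}$ with $\psi(1)=-1$. For any $W\in\mathbb F^{D\times D}$, the coefficient of $t^D$ in $\det(W+tA_i)$ is $\det A_i$. By Lagrange interpolation,
$$\det A_i=\sum_{k=0}^Dc_k\det(W+t_kA_i),\qquad c_k=\prod_{k'\ne k}(t_k-t_{k'})^{-1}.$$
The state of the probe is $(W,\hat b)$. Initially $W$ is uniform and $\hat b\in\{\pm1\}$ is independent of it with mean $\theta$. Multiply $\hat b$ by $\psi(c_0\det W)$. In pass $k=1,\ldots,D$, add $(t_k-t_{k-1})A_i$ to $W$ row by row, and then multiply $\hat b$ by $\psi(c_k\det W)$. Finally keep only $Z=\hat b$. Every step but the last is a permutation, and $\E Z=\theta(-1)^{\det A_i}$. So all states are $\theta$-flat.

For each $i\in[D]$, run this probe on $L$ batches. All $DL$ batches are disjoint and are processed in parallel. At the end, add Laplace noise of scale $2/\theta$ to the sum of the $L$ results for $i$. Output $v_i=0$ if the noisy sum exceeds $3\theta L/4$, and $v_i=1$ otherwise.

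Privacy follows as in Proposition~\ref{prop:twopriv}. A record affects one probe, whose state contributes a factor of at most $e^{3\theta}$. The result of that probe moves one sum by at most $2$, which contributes a factor of at most $e^\theta$.

For accuracy, Cramer's rule gives $\det A_i=v_i\det A$. For uniform examples, $\Pr[\det A=1]=\prod_{j=1}^d(1-2^{-j})>1/4$. So the $i$th sum has mean $\theta L$ if $v_i=0$, and mean at most $\theta L/2$ if $v_i=1$. By Hoeffding's inequality and the Laplace tail, bit $i$ is wrong with probability at most $2e^{-\theta^2L/128}+e^{-\theta^2L/16}$. Hence $L=O(\log(d/\beta)/\eps^2)$ suffices, and the algorithm uses $D^2L$ examples.
\end{proof}

\subsection{Tightness of the number of passes}

With $\eta=\eps$ and constant $\beta$, Theorem~\ref{thm:many} simulates a one-bit mechanism in $O(1/\eps^2)$ passes. We show that this is optimal. The hard mechanism tests whether the dataset nearly satisfies a system of parity checks.

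Let $m$ be a multiple of $100$, and write a dataset of $2m$ bits as $x=(x^1,x^2)\in\{\pm1\}^m\times\{\pm1\}^m$. A Hamming ball of radius $m/10$ in $\{\pm1\}^m$ has at most $2^{0.47m}$ points. So, by the Gilbert--Varshamov bound, there is a binary linear code of dimension at least $m/2$ and distance greater than $m/10$. Let $K\subseteq\{\pm1\}^m$ be its dual. Then $|K|\le2^{m/2}$, and every nonempty parity of at most $m/10$ coordinates has mean zero on $K$.

Let $U$ be the uniform distribution on datasets. For $i\in\{1,2\}$, let $N_i$ be the operation that erases a uniformly chosen coordinate of $x^i$ and replaces it by a uniform guess. Define a distribution $D_{j,k}$ as follows. Draw $x^1$ uniformly, and set $x^2=x^1\cdot c$ (coordinatewise) for a uniform $c\in K$. Then apply $N_1$ $j$ times and $N_2$ $k$ times. Let $D$ be the uniform mixture of the $D_{j,k}$ over $0\le j,k<J$, where $J=m/50$.

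Index the characters $\chi_S$ of the cube by pairs $S=(S_1,S_2)$ of subsets of $[m]$. As an averaging operator, $N_i$ multiplies $\chi_S$ by $1-|S_i|/m$. Let $\Pi_i$ be the projection onto the characters with $|S_i|\le m/20$. It acts on the variables $x^i$ only. We write $\|\cdot\|$ for the norm of $L^2(U)$.

\begin{observation}\label{obs:low}
If $g=\Pi_ig$ for some $i$, then $\E_{D_{j,k}}g=\E_Ug$ and $\E_{D_{j,k}}g^2=\|g\|^2$ for all $j,k\ge0$.
\end{observation}

\begin{proof}
Both $g$ and $g^2$ involve only characters with $|S_i|\le m/10$. Consider a nontrivial such character under $D_{0,0}$. If $S_1\ne S_2$, it has mean zero because $x^1$ is uniform. If $S_1=S_2$, it has mean zero by the choice of $K$. The operations $N_1,N_2$ only rescale these means.
\end{proof}

Fix a $p$-pass $\eps$-pan-private algorithm $A$ with output in $\{0,1\}$. Divide its run into $2p$ phases, each of which reads one half of the dataset. Let $\mu_t(x)$ be the distribution of the state after $t$ phases, and let $f_t(x,s)$ be its density with respect to $\nu_t=\mu_t(1^{2m})$. Put $\Lambda=e^{2\eps m}$. By privacy, for $\nu_t$-almost every $s$, the function $f_t(\cdot,s)$ takes values in $[1/\Lambda,\Lambda]$ and changes by a factor in $e^{\pm\eps}$ between neighbors.

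We track how far the state is, on inputs from $D$, from its projection under $\Pi_i$:
$$\Phi_t^i=\E_{x\sim D}\int\frac{(\Pi_if_t-f_t)^2}{f_t}\,d\nu_t=\E_{x\sim D}\int\frac{(\Pi_if_t)^2}{f_t}\,d\nu_t-1.$$
The second equality holds because $f_t$ and $\Pi_if_t$ both integrate to $1$. The initial state does not depend on $x$, so $\Phi_0^1=\Phi_0^2=0$.

\begin{proposition}\label{prop:monotone}
If phase $t$ does not read $x^i$, then $\Phi_t^i\le\Phi_{t-1}^i$.
\end{proposition}

\begin{proof}
We have $\mu_t(x)=\mu_{t-1}(x)Q_x$ for a Markov kernel $Q_x$ that does not depend on $x^i$. Since $\Pi_i$ acts only on $x^i$, also $(\Pi_i\mu_t)(x)=(\Pi_i\mu_{t-1})(x)Q_x$ as signed measures. Hence, in a run on input $x$, the ratio $\Pi_if_t/f_t$ at the new state is the conditional expectation of the ratio $\Pi_if_{t-1}/f_{t-1}$ at the old state. By Jensen's inequality its second moment does not increase. Now average over $x\sim D$.
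\end{proof}

The main step is to show that the two potentials are always close. For $\eps m=\Theta(1)$ they differ by $O(\eps^2)$.

\begin{proposition}\label{prop:switch}
For every $t$, $|\Phi_t^1-\Phi_t^2|\le\xi$, where $\xi=25600\,\Lambda^3(\eps^2+\eps/m)$.
\end{proposition}

\begin{proof}
Fix $s$, and write $f=f_t(\cdot,s)$ and $g=\Pi_1\Pi_2f$. We prove that
\begin{equation}\label{eq:goal}
\left|\E_D\frac{(\Pi_2f)^2-g^2}{f}\right|\le\xi/2.
\end{equation}
The same argument with the halves exchanged gives this bound for $\Pi_1f$. The proposition then follows by integrating over $s$.

Between neighbors, both $f$ and $1/f$ change by at most $\eps\Lambda$. Below, $x'$ denotes the result of applying $N_1$ to $x$. We have
\begin{equation}\label{eq:energy}
2\sum_S\frac{|S_1|}{m}\hat f(S)^2=\E_{x\sim U}(f(x)-f(x'))^2\le\eps^2\Lambda^2.
\end{equation}
Let $u=\Pi_2f-g$. It consists of the terms of $f$ with $|S_1|>m/20$ and $|S_2|\le m/20$. Define $w$ by $\hat w(S)=(m/|S_1|)\hat u(S)$ on these terms and $\hat w(S)=0$ elsewhere, so that $u=w-N_1w$. From~\eqref{eq:energy} and $\|f\|\le\Lambda$ we get
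$$\|u\|^2\le10\eps^2\Lambda^2,\qquad\|w\|\le20\|u\|\le64\eps\Lambda,\qquad\|g\|\le\Lambda.$$
All three functions are fixed by $\Pi_2$. By Observation~\ref{obs:low}, their second moments are the same under every $D_{j,k}$ as under $U$. The observation also applies to the difference between $g$ and $g$ with one given coordinate flipped. Averaging over the coordinate, and using that $g$ is a truncation of $f$, we obtain from~\eqref{eq:energy} that
\begin{equation}\label{eq:grad}
\E_{x\sim D}(g(x)-g(x'))^2=\E_{x\sim U}(g(x)-g(x'))^2\le\eps^2\Lambda^2.
\end{equation}

Put $h=g/f$. The expectation in~\eqref{eq:goal} equals $\E_D[u^2/f]+2\E_D[hu]$, and the first term is at most $10\eps^2\Lambda^3$. For the second we sum by parts:
$$\E_D[hu]=\E_{x\sim D}\big[h(x)w(x)-h(x')w(x')\big]+\E_{x\sim D}\big[(h(x')-h(x))\,w(x')\big].$$
If $x\sim D_{j,k}$ then $x'\sim D_{j+1,k}$. So the first expectation telescopes in $j$ to
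$$\frac1{J^2}\sum_{k<J}\Big(\E_{D_{0,k}}[hw]-\E_{D_{J,k}}[hw]\Big).$$
By Cauchy--Schwarz, its absolute value is at most $(2/J)\Lambda\|g\|\|w\|\le6400\,\eps\Lambda^3/m$. For the second expectation, write
$$h(x')-h(x)=\frac{g(x')-g(x)}{f(x')}+g(x)\left(\frac1{f(x')}-\frac1{f(x)}\right).$$
By~\eqref{eq:grad}, the $L^2$ norm of this difference is at most $2\eps\Lambda^2$. So the second expectation has absolute value at most $2\eps\Lambda^2\|w\|\le128\,\eps^2\Lambda^3$.

In total, the left side of~\eqref{eq:goal} is at most $\Lambda^3(266\,\eps^2+12800\,\eps/m)\le\xi/2$.
\end{proof}

\begin{proposition}\label{prop:adv}
$\big|\Pr_{x\sim D}[A(x)=1]-\Pr_{x\sim U}[A(x)=1]\big|\le\sqrt{2p\xi}$.
\end{proposition}

\begin{proof}
In each phase one of the two potentials does not increase, and the other ends within $\xi$ of it. By induction $\max_i\Phi_t^i\le t\xi$.

Write $f=f_{2p}$, and let $q(x)=\Pr[A(x)=1]=\int\phi f\,d\nu_{2p}$, where $\phi(s)\in[0,1]$ is the probability of outputting $1$ from state $s$. By Observation~\ref{obs:low}, $\E_D\Pi_1q=\E_U\Pi_1q=\E_Uq$. Hence, by Cauchy--Schwarz,
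$$\big|\E_Dq-\E_Uq\big|=\big|\E_D[q-\Pi_1q]\big|\le\E_D\int|f-\Pi_1f|\,d\nu_{2p}\le\sqrt{\Phi_{2p}^1}\le\sqrt{2p\xi}.\qedhere$$
\end{proof}

\begin{theorem}\label{thm:lower}
For every $0<\eps_0\le1$ there is an $\eps_0$-differentially private mechanism $M:\{\pm1\}^n\to\{0,1\}$, with $n=O(1/\eps_0)$, for which the following holds. Let $c\ge1$, and let $A$ be a $p$-pass $c\eps_0$-pan-private algorithm with $d_{TV}(A(x),M(x))\le1/4$ for all $x$. Then
$$p=\Omega(1/\eps_0^2),$$
where the implied constant depends only on $c$.
\end{theorem}

\begin{proof}
Let $m=100\lceil2/\eps_0\rceil$ and $n=2m$, so that $200\le\eps_0m\le300$. Let $\Delta(x)$ be the Hamming distance from $x^1\cdot x^2$ to $K$. The mechanism $M$ adds Laplace noise of scale $1/\eps_0$ to $\Delta(x)$, and outputs $1$ if the result is at most $0.07m$. Since $\Delta$ has sensitivity one, $M$ is $\eps_0$-differentially private.

Under $D$ we always have $\Delta(x)\le2J=0.04m$. Under $U$ we have $\Delta(x)>0.1m$ except with probability $2^{m/2}\cdot2^{0.47m}/2^m\le2^{-6}$. The noise exceeds $0.03m$ in a given direction with probability at most $e^{-6}/2$. So $M$ distinguishes $D$ from $U$ with advantage at least $1-2^{-6}-e^{-6}>0.98$, and $A$ does so with advantage at least $0.48$.

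Apply Proposition~\ref{prop:adv} with $\eps=c\eps_0$. Here $\Lambda\le e^{600c}$ and $\eps^2+\eps/m\le2c^2\eps_0^2$. Thus $\xi=O(\eps_0^2)$ for fixed $c$, and $p\ge0.48^2/(2\xi)=\Omega(1/\eps_0^2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AJM20} K.~Amin, M.~Joseph, and J.~Mao. Pan-private uniformity testing. In \emph{COLT}, 2020.

\bibitem{BCJM21} V.~Balcer, A.~Cheu, M.~Joseph, and J.~Mao. Connecting robust shuffle privacy and pan-privacy. In \emph{SODA}, 2021.

\bibitem{BF90} D.~Beaver and J.~Feigenbaum. Hiding instances in multioracle queries. In \emph{STACS}, 1990.

\bibitem{BHNS20} A.~Beimel, I.~Haitner, K.~Nissim, and U.~Stemmer. On the round complexity of the shuffle model. In \emph{TCC}, 2020.

\bibitem{BEGI25} N.~Bitansky, S.~Erabelli, R.~Garg, and Y.~Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint Archive, Paper 2025/1442.

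\bibitem{BCKLS14} H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, and F.~Speelman. Computing with a full memory: Catalytic space. In \emph{STOC}, 2014.

\bibitem{BGH23} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.

\bibitem{CU21} A.~Cheu and J.~Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. In \emph{STOC}, 2021.

\bibitem{CM24} J.~Cook and I.~Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. In \emph{STOC}, 2024.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{DNPRY10} C.~Dwork, M.~Naor, T.~Pitassi, G.~N. Rothblum, and S.~Yekhanin. Pan-private streaming algorithms. In \emph{Innovations in Computer Science}, 2010.

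\bibitem{EM22} A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Transactions on Information Theory}, 2022.

\bibitem{GKM21} B.~Ghazi, R.~Kumar, and P.~Manurangsi. User-level differentially private learning via correlated sampling. In \emph{NeurIPS}, 2021.

\bibitem{Hol07} T.~Holenstein. Parallel repetition: Simplifications and the no-signaling case. In \emph{STOC}, 2007.

\bibitem{KLNRS11} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 2011.

\bibitem{MMPRTV10} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar, and S.~Vadhan. The limits of two-party differential privacy. In \emph{FOCS}, 2010.

\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem{MMNW11} D.~Mir, S.~Muthukrishnan, A.~Nikolov, and R.~N. Wright. Pan-private algorithms via statistics on sketches. In \emph{PODS}, 2011.

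\bibitem{NY22} K.~Nissim and C.~Yan. The sample complexity of distribution-free parity learning in the robust shuffle model. \emph{Journal of Privacy and Confidentiality}, 2022. arXiv:2103.15690.

\bibitem{Pot17} A.~Potechin. A note on amortized branching program complexity. In \emph{CCC}, 2017.

\bibitem{PSW25} E.~Pyne, N.~S. Sheffield, and W.~Wang. Catalytic communication. In \emph{ITCS}, 2025.

\end{thebibliography}

\end{document}
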